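# Dense Lane-Free Traffic under Viscous Cruise Controllers Is a Fluid with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive rigorously the macroscopic limit of vehicles that move in two dimensions under the viscous Newtonian or pseudo-relativistic cruise controllers of Karafyllis, Theodosis and Papageorgiou. The traffic is periodic, with $n$ identical vehicles per period. Vehicle size and road width are of order $1/n$, and the lateral damping is scaled like the viscous gain. Initially, the accelerations are bounded in mean square, and the vehicles are uniformly separated and uniformly connected by viscous interactions. Their arrangement may be disordered.

The limit is a one-dimensional fluid whose pressure and viscosity are explicit functionals of the local arrangement, which itself evolves under the macroscopic stress. Convergence holds until the arrangement degenerates or a speed limit is approached. It holds on every time interval near stable arrangements, and with rate $1/n$ for well-prepared, slowly modulated periodic ones. The known formal model is recovered for a single file. For convex repulsive nearest-neighbour interactions, we show that lateral movement rules out any closed model in density and speed, and we find the threshold for lateral stability of a single file.

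**Keywords:** Cruise Controllers, Artificial Traffic Fluid, Lane-Free Roads, Micro-Macro Limit, Homogenization

## 1. Introduction

Traffic can be described vehicle by vehicle, or through aggregate quantities such as density and mean speed. For automated vehicles the first description is chosen by a designer. It was therefore proposed in [3] to engineer lane-free traffic as an artificial fluid. This requires knowing which fluid a given controller produces.

Karafyllis, Theodosis and Papageorgiou [1] constructed two families of decentralized, collision-free controllers for the bicycle model: the Newtonian Cruise Controller (NCC) and the Pseudo-Relativistic Cruise Controller (PRCC). They associated with each a fluid whose pressure and viscosity are functions of the density. Their derivation is formal and confines the vehicles to a line. They left open the accuracy of the approximation and the macroscopic effect of lateral movement. The review [2] lists the rigorous derivation for lane-free traffic as an open problem.

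The closest rigorous results concern particles on a line. In [4], a nearest-neighbour system of this type converges along subsequences to the one-dimensional Navier–Stokes equations with increasing pressure; see [5] for a lubrication model. In several dimensions, the particle limits in [6], [7] rely on smoothing kernels or optimal transport. The two-dimensional traffic model in [8] is obtained formally. These works do not cover vehicles that have a bounded number of neighbours and rearrange across the road.

In this paper, we treat the two-dimensional closed loop of [1], for both viscous families. We consider periodic traffic, under the scaling of Section 2, in the dense regime where the vehicles are connected by viscous interactions.

- We identify the limit, prove that it is uniquely solvable, and prove convergence until the dense regime or the speed bounds degenerate (Theorem 1). No smallness, convexity or order is assumed.
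- We prove an $O(1/n)$ error estimate for well-prepared, slowly modulated periodic arrangements (Theorem 2).
- We show that the limit is global in time near stable arrangements (Theorem 3).
- For convex repulsive nearest-neighbour interactions, we show that density and speed do not determine the evolution. Above an explicit pressure threshold, arbitrarily small lateral offsets invalidate the formal model (Theorem 4).

Inviscid controllers, free flow and roads of macroscopic width are not covered.

The key observation is that the total force across a cut in the list of vehicles satisfies a parabolic equation, however irregular the arrangement is. Using the stress as the regular unknown goes back to Hoff [9] and Pego [10]. That oscillations create internal variables and memory is known for continuum models [11], [12], [13]. The zigzag instability of a repulsive chain is known from ion crystals [14].

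**Notation.** Let $\mathbb T=\mathbb R/\mathbb Z$. The shift of sequences is $(\tau\phi)_k=\phi_{k+1}$, and scalars are identified with constant sequences. For $n$-periodic sequences,
$$\langle\phi,\psi\rangle=\frac1n\sum_{i=1}^n\phi_i\psi_i,\quad \|\phi\|^2=\langle\phi,\phi\rangle,\quad (D\phi)_i=n(\phi_{i+1}-\phi_i),\quad (D^-\phi)_i=n(\phi_i-\phi_{i-1}).$$
Then $\langle D\phi,\psi\rangle=-\langle\phi,D^-\psi\rangle$ and
$$\|\phi\|_\infty^2\le\|\phi\|^2+2\|\phi\|\|D\phi\|,\qquad \|\phi\|_\infty\le\sqrt n\,\|\phi\|.\tag{1}$$
The norm of $L^2(\mathbb T)$ is also written $\|\cdot\|$. Positive constants $c,C$ may change from line to line and never depend on $n$.

## 2. Vehicular Model Description

### 2.1 The closed-loop system

Identical vehicles $i\in\mathbb Z$, of mass $1/n$, move according to $\dot x_i=v_i\cos\theta_i$, $\dot y_i=v_i\sin\theta_i$. The inputs are $\dot v_i$ and $\dot\theta_i$. The sequences $x_{i+1}-x_i$, $y_i$, $\theta_i$, $v_i$ are $n$-periodic, as on a ring road of negligible curvature.

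As in Assumption H of [1], the safety distance is $L/n$, the interaction potential is $\Phi(n\,\cdot)$ and the viscous gain is $n^2K(n\,\cdot)$. We do not confine the vehicles to a line, and we do not restrict the interactions to nearest neighbours. The road is $|y|<a/n$, with boundary potential $U(ny)$. The lateral damping and lateral viscous terms are linear, and the damping gain is $n^2\Gamma$ with $\Gamma>0$.

The following assumptions hold throughout.

- The functions $\Phi,K:(L,\infty)\to[0,\infty)$ vanish on $[\lambda,\infty)$, where $\lambda>L$, and $U:(-a,a)\to[0,\infty)$.
- The derivatives $\Phi''$, $U''$, $K'$ are locally Lipschitz, and $g\in C^2(\mathbb R)$ has $g'>0$.
- The functions $f,r\in C^1(\mathbb R)$ satisfy $sf(s)>0$ for $s\ne0$, $r(s)\ge\max(0,s)$ and $0\le r'\le1$.
- The constants satisfy $p\ge1$, $A,\gamma>0$, $0<\varphi<\pi/2$, $0<v^*<v_{\max}\cos\varphi$ and $b>1-v^*/v_{\max}$.

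The functions used in the simulations of [1] satisfy these assumptions. Define
$$X_i=nx_i,\quad Y_i=ny_i,\quad d_{ij}=\sqrt{(X_i-X_j)^2+p(Y_i-Y_j)^2},\quad \xi_i=\dot x_i,\quad \eta_i=\dot Y_i,\quad z_i=g(\xi_i),$$
and
$$G_i=n\sum_{j\ne i}\Big[\Phi'(d_{ij})\frac{X_j-X_i}{d_{ij}}+nK(d_{ij})(z_j-z_i)\Big],$$
$$W_i=-U'(Y_i)-p\sum_{j\ne i}\Phi'(d_{ij})\frac{Y_i-Y_j}{d_{ij}},\qquad (\mathcal L\eta)_i=\Gamma\eta_i+\sum_{j\ne i}K(d_{ij})(\eta_i-\eta_j).$$
With $S=W-\mathcal L\eta$, both controllers of [1] take the form
$$\dot v_i=F(v_i,\theta_i,G_i),\qquad \beta(v_i,\theta_i)\,\dot\theta_i=nS_i-\alpha(v_i)\sin\theta_i\;\dot v_i.\tag{2}$$
The state space is given by $d_{ij}>L$, $|Y_i|<a$, $|\theta_i|<\varphi$, $0<v_i<v_{\max}$.

For the **NCC**, let $w(v)=1$, $\alpha=b$ and
$$F=\frac{G-k\,(v\cos\theta-v^*)}{\cos\theta},\qquad k=\gamma-\frac G{v^*}+\frac{v_{\max}\,r(G)\cos\theta}{v^*(v_{\max}\cos\theta-v^*)}\ge\gamma .$$
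For the **PRCC**, let $w(v)=v(v_{\max}-v)$, $\alpha=bv_{\max}v/(2w^2)$ and
$$F=\frac{G-f(v\cos\theta-v^*)}{q},\qquad q=\frac{v_{\max}v\cos\theta+v^*v_{\max}-2v^*v}{2w^2}>0 .$$
In both cases
$$\beta=\frac{v^*+(b-1)v\cos\theta}{w}+\frac{A}{v(\cos\theta-\cos\varphi)^2}>0 .$$

We use two properties of these laws. First, for $v$ in a compact subset of $(0,v_{\max})$ and small $\theta$,
$$\begin{gathered}c\le\partial_GF(v,0,G)\le C,\qquad |F(v,0,G)|+|\partial_vF(v,0,G)|\le C(1+|G|),\\ |F(v,\theta,G)-F(v\cos\theta,0,G)|\le C\theta^2(1+|G|).\end{gathered}\tag{3}$$
For the NCC, the first bound holds because $\partial_GF(v,0,G)$ is a convex combination of $v/v^*$ and $(v_{\max}-v)/(v_{\max}-v^*)$.

Second, consider the kinetic part of the Lyapunov function of [1],
$$\mathcal T(v,\theta)=\frac{(v\cos\theta-v^*)^2+bv^2\sin^2\theta}{2w(v)}+\frac A{\cos\theta-\cos\varphi}-\frac A{1-\cos\varphi}.$$
Differentiation along (2) gives
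$$\frac d{dt}\mathcal T(v_i,\theta_i)\le(\xi_i-v^*)G_i+\eta_iS_i .\tag{4}$$
The omitted term is $-k(\xi_i-v^*)^2$ for the NCC and $-(\xi_i-v^*)f(\xi_i-v^*)$ for the PRCC.

### 2.2 Patterns and stress

A *pattern* is a sequence $\omega=(s_k,Y_k)_{k\in\mathbb Z}$, where $s_k=X_{k+1}-X_k$. Labels stay attached to vehicles, so $s_k$ changes sign during an overtaking. Let $\mathcal A_\delta$ be the set of patterns, periodic or not, that satisfy:

- **(A1)** $d_{ij}\ge L+\delta$ for $i\neq j$, and $|Y_i|\le a-\delta$.
- **(A2)** $X_j-X_i\ge\lambda+\delta$ whenever $j-i\ge1/\delta$.
- **(A3)** Any two consecutive vehicles are joined by a chain of at most $1/\delta$ links $(i,j)$ with $K(d_{ij})\ge\delta$.

A state is *$\delta$-regular* if its pattern lies in $\mathcal A_\delta$ and its longitudinal speeds lie in $[\delta,v_{\max}-\delta]$. For vehicles labelled in longitudinal order, (A1) implies (A2) with a smaller $\delta$, by a packing argument. Condition (A3) defines the dense regime.

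For a pattern $\omega$, let
$$\Pi_k=-\sum_{i\le k<j}\Phi'(d_{ij})\frac{X_j-X_i}{d_{ij}},\qquad M_{kl}=\sum_{i\le\min(k,l),\ j>\max(k,l)}K(d_{ij}).$$
Put $e=Dz$. The *stress* is $\sigma=Me-\Pi$. Thus $\sigma_k$ is the sum, over $i\le k<j$, of the brackets in the definition of $G_i$. These brackets are antisymmetric in $(i,j)$, so
$$G=D^-\sigma .\tag{5}$$

## 3. Macroscopic Model

### 3.1 Preliminaries

Sets of patterns carry the product topology.

**Lemma 1.** *Let $\delta>0$.*

*(a) The set $\mathcal A_\delta$ is compact and shift-invariant. For $\delta'>\delta$ there exist $k_0,\varepsilon>0$ with the following property. If every shift of $\omega$ is within $\varepsilon$ of some element of $\mathcal A_{\delta'}$ in the coordinates $|k|\le k_0$, then $\omega\in\mathcal A_\delta$.*

*(b) On $\mathcal A_\delta$, the matrices $M$ and $\mathcal L$ are symmetric and banded. They lie between $cI$ and $CI$ on $\ell^2(\mathbb Z)$, and on $n$-periodic sequences if $\omega$ is $n$-periodic. The $(k,l)$ entries of $N:=M^{-1}$ and $\mathcal L^{-1}$ are bounded by $Ce^{-c|k-l|}$.*

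*(c) For every shift-invariant probability measure on $\mathcal A_\delta$, the mean of $(N1)_0$ lies in $[c,C]$ and the mean of $s_0$ is at least $c$.*

We make two assumptions on the initial states, as $n\to\infty$ along a sequence. A superscript $n$ marks microscopic quantities when confusion is possible.

**(H1)** The initial states are $\delta_0$-regular, $x_0(0)=0$, and $\|\eta(0)\|_\infty+\|G(0)\|\le C_0$.

**(H2)** There is a continuous function $v^0$ with $\max_i|\xi_i(0)-v^0(i/n)|\to0$. In $\mathbb T\times\mathcal A_{\delta_0}$, the sets
$$\Sigma^n=\{(i/n,\tau^i\omega^n(0)):0\le i<n\}$$
converge to a compact set $\Sigma$ in the Hausdorff sense. The uniform probability measures $\pi^n$ on $\Sigma^n$ converge weakly to a measure $\pi$.

Assumption (H1) bounds the initial accelerations in mean square. By (5),
$$\langle Me,e\rangle=-\langle G,z\rangle+\langle\Pi,e\rangle,\tag{6}$$
so (H1) also bounds $\|D\xi(0)\|$. By compactness, *every sequence that satisfies (H1) has a subsequence that satisfies (H2)*.

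The limits $\Sigma$ and $\pi$ are invariant under shifts of the pattern. Moreover $\pi=dm\,\pi_m(d\omega)$, where $\pi_m$ describes the initial arrangement at the mass coordinate $m$. We write $\mathbb E$ for integration with respect to $\pi_m$.

### 3.2 The model

For speeds $v$ and stresses $\sigma$, either scalars or bounded sequences, define
$$\mathsf e(\omega,\sigma)=N(\omega)\big(\sigma+\Pi(\omega)\big),\qquad \mathcal V(\omega,v,\sigma)=\Big(\frac{\mathsf e(\omega,\sigma)}{g'(v)},\ \mathcal L(\omega)^{-1}W(\omega)\Big).$$
The unknowns are the speed $v(t,m)$, the stress $\sigma(t,m)$, and the current pattern $\Omega(t,m,\omega)$ for $(m,\omega)\in\Sigma$. They satisfy
$$\partial_tv=F(v,0,\partial_m\sigma),\qquad v(0)=v^0,\tag{7}$$
$$\sigma=\nu\,\partial_mg(v)-P,\qquad \frac1\nu=\mathbb E\,(N(\Omega)1)_0,\qquad P=\nu\,\mathbb E\,(N(\Omega)\Pi(\Omega))_0,\tag{8}$$
$$\partial_t\Omega=\mathcal V(\Omega,v,\sigma),\qquad \Omega(0,m,\omega)=\omega .\tag{9}$$

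A *regular solution* on $[0,T]$ is a continuous triple $(v,\sigma,\Omega)$ that is $\delta$-regular for some $\delta>0$ and has
$$\sigma\in L^\infty(0,T;H^1)\cap L^2(0,T;H^2)\cap H^1(0,T;L^2).$$
Equation (7) holds almost everywhere, (8) holds in distributions for every $t$, and (9) holds coordinatewise. The flow of (9) commutes with $\tau$, so Lemma 1(c) gives $c\le\nu\le C$.

Define the position $x(t,m)$ and the density $\rho$ by
$$\partial_tx=v,\qquad \partial_mx=\mathbb E\,s_0(\Omega)=1/\rho,\qquad x(0,0)=0.$$
With $\mu=\nu/\rho$, the Eulerian form of (7), (8) is
$$\rho_t+(\rho v)_x=0,\qquad v_t+vv_x=F\Big(v,0,\frac{(\mu g'(v)v_x-P)_x}{\rho}\Big).\tag{10}$$
These are the macroscopic equations of [1], except for the meaning of $P$ and $\mu$ (Table 1). Through (9), both now depend on the history of the stress and speed at $m$.

| | Formal model [1] | Lane-free limit |
|---|---|---|
| Viscosity $\mu$ | $K(1/\rho)/\rho$ | $1/\big(\rho\,\mathbb E(N1)_0\big)$ |
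| Pressure $P$ | $-\Phi'(1/\rho)$ | $\mathbb E(N\Pi)_0/\mathbb E(N1)_0$ |
| State | $\rho,v$ | $\rho,v$ and the pattern |

*Table 1: Macroscopic quantities in terms of the controller.*

### 3.3 Main Results

All results hold for both the NCC and the PRCC.

**Theorem 1 (Macroscopic limit).** *Assume (H1) and (H2). There exists $T^*\in(0,\infty]$ such that (7)–(9) has a unique regular solution on $[0,T]$ for every $T<T^*$, with the following properties.*

*(a) For $T<T^*$ and large $n$, the solution of (2) exists on $[0,T]$, satisfies $|\theta_i|\le C/n$, and*
$$\sup_{t\le T}\max_{0\le i<n}\Big(|x_i-x(t,\tfrac in)|+|v_i-v(t,\tfrac in)|+|\sigma^n_i-\sigma(t,\tfrac in)|\Big)\to0 .$$

*(b) If $(i_n/n,\tau^{i_n}\omega^n(0))\to(m,\omega)$, then $\tau^{i_n}\omega^n(t)\to\Omega(t,m,\omega)$, uniformly on $[0,T]$ for every $T<T^*$.*

*(c) If $T^*<\infty$, there is no $\delta>0$ for which the solution is $\delta$-regular on all of $[0,T^*)$.*

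**Theorem 2 (Error estimate).** *Assume (H1) and (H2). Let $\omega^0:\mathbb T\to\mathcal A_{\delta_0}$ be Lipschitz in the supremum norm, with each $\omega^0(m)$ of period $J$. Suppose that $J$ divides $n$ and $\omega_i^n(0)=\omega_i^0(i/n)$. If the estimate*
$$\|\xi^n(t)-v(t,\cdot/n)\|+\|\sigma^n(t)-\sigma(t,\cdot/n)\|\le C/n$$
*holds at $t=0$, then it holds on $[0,T]$ for every $T<T^*$, with a constant that depends on $T$.*

Call a periodic pattern $\bar\omega\in\bigcup_\delta\mathcal A_\delta$ *stable* if:

- $\Pi(\bar\omega)$ is a constant $\bar P$, and $W(\bar\omega)=0$;
- the Hessian of the potential energy, $\mathcal H=-\partial(\Pi,W)/\partial(s,Y)$ at $\bar\omega$, satisfies $\mathcal H\ge cI$ on $\ell^2$.

**Theorem 3 (Global validity near stable patterns).** *Let $\bar\omega$ be stable and let $n$ be a multiple of its period. For all $C_0,\varepsilon_1>0$ there exist $\varepsilon,n_0>0$ such that, for $n\ge n_0$, the conditions*
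$$\|\eta(0)\|_\infty+\|G(0)\|\le C_0,\qquad \|\omega(0)-\bar\omega\|_\infty+\|\xi(0)-v^*\|_\infty\le\varepsilon$$
*imply*
$$\|\omega(t)-\bar\omega\|_\infty+\|\xi(t)-v^*\|_\infty\le\varepsilon_1\quad\text{for all }t\ge0.$$
*If $\varepsilon$ is small enough, then $T^*=\infty$ in Theorem 1 for such data.*

**Remarks.**

1. By Theorem 1(c), the model cannot break down through a shock or a blow-up of the stress alone. A pattern must leave every $\mathcal A_\delta$, or a speed must approach $0$ or $v_{\max}$.
2. The set $\Sigma$ records exceptional vehicles that $\pi$ does not see. They do not affect $P$ or $\nu$, but a single large gap can end the dense regime.
3. For patterns of period $J$, equation (9) reduces to $2J$ ordinary differential equations at each $m$.

## 4. Effects of Lateral Movement

Let $U$ and $n$ be even, and consider two staggered files:
$$s_k(0)=s^0(k/n),\quad Y_k(0)=(-1)^ky^0(k/n),\quad \xi_k(0)=v^0(k/n),\quad \eta_k(0)=0.\tag{11}$$
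Write $d=\sqrt{s^2+4py^2}$. Suppose that $s^0,y^0\in C^1(\mathbb T)$ and $v^0\in C^2(\mathbb T)$, and that initially
$$s>\lambda/2,\quad |y|<a,\quad d>L,\quad K(d)>0,\quad 0<v<v_{\max}.$$
Only consecutive vehicles then interact, and the hypotheses of Theorems 1 and 2 hold with $J=2$.

By symmetry and uniqueness, (9) preserves patterns of the form $(s,\pm(-1)^ky)_k$, and $s=1/\rho$. As long as $s>\lambda/2$, we have $M=K(d)I$ and $\Pi=\hat P(s,y):=-\Phi'(d)s/d$. The model is then (7), together with $\partial_ts=\partial_mv$ and
$$\sigma=K(d)g'(v)\,\partial_ts-\hat P(s,y),\qquad \big(\Gamma+4K(d)\big)\partial_ty=-U'(y)-4p\,\frac{\Phi'(d)}d\,y .\tag{12}$$
For $y^0=0$ we have $y\equiv0$, and (10) is exactly the model of [1]. Thus that model is rigorous for an exact single file. The next result shows what happens near one.

**Theorem 4 (No closure, and the stability threshold).** *Let $U$ be even. Suppose that $\max(L,\lambda/2)<\bar s<\lambda$, $K(\bar s)>0$ and $\Phi'(\bar s)<0<\Phi''(\bar s)$. Put $\bar\rho=1/\bar s$ and $\bar P=-\Phi'(\bar s)$. Consider the data (11) with $s^0=\bar s$, $v^0=v^*$ and small $y^0$. All of them have the macroscopic initial state $(\rho,v)=(\bar\rho,v^*)$.*

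*(a) If $y^0=0$, then $(\rho,v)$ stays constant. If $|y^0|$ is not constant, then $v$ is not identically $v^*$ on any interval $[0,T]$ with $T>0$. Hence no model whose state is $(\rho,v)$ alone describes the limit.*

*(b) If $4p\bar\rho\bar P<U''(0)$, the single file with spacing $\bar s$ is stable, and Theorem 3 applies.*

*(c) If $4p\bar\rho\bar P>U''(0)$, there exist $c_*,\varepsilon_*>0$ with the following property. For every $y^0\ge0$ with $y^0(0)=0$, $y^0\not\equiv0$ and $\|y^0\|_{C^1}\le\varepsilon_*$,*
$$\sup_{t<T^*,\,m\in\mathbb T}\big(|1/\rho-\bar s|+|v-v^*|\big)\ge c_* .$$

The constant $c_*$ does not shrink with $y^0$. The boundary potential simulated in [1] vanishes near the centre of the road. With its interaction functions, case (c) therefore occurs for every $\bar s\in(\lambda/2,\lambda)$.

## 5. Proofs

**Proof of Lemma 1.** By (A2), interacting vehicles satisfy $|i-j|<1/\delta$. Hence $M$ and $\mathcal L$ are banded with bounded entries, and each chain in (A3) stays within $\delta^{-2}$ labels of its starting point. Also, (A3) gives $|s_k|\le\lambda/\delta$. The conditions (A1)–(A3) are closed, so $\mathcal A_\delta$ is compact.

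For the second claim in (a), let $k_1=\lceil1/\delta'\rceil$. Closeness gives $X_j-X_i\ge\lambda+\delta$ for $k_1\le j-i<2k_1$. By addition, this holds for all $j-i\ge k_1$, which gives (A2). What remains of (A1) and (A3) involves boundedly many neighbours and follows from uniform continuity.

For (b), write $\phi_k=\psi_{k+1}-\psi_k$. Then
$$\sum_{k,l}M_{kl}\phi_k\phi_l=\sum_{i<j}K(d_{ij})(\psi_j-\psi_i)^2 .\tag{13}$$
By (A3) and the Cauchy–Schwarz inequality, $\phi_k^2$ is at most $\delta^{-2}$ times the sum of the terms of (13) along its chain. Each link belongs to boundedly many chains, so $M\ge cI$. In the periodic case, sum over one period. Clearly $\mathcal L\ge\Gamma I$.

In the series $N=C^{-1}\sum_j(I-M/C)^j$, the $j$-th power has bandwidth $O(j)$ and norm at most $(1-c/C)^j$. This gives the exponential decay (compare [15]). The same argument applies to $\mathcal L^{-1}$.

For (c), we have $j^{-1}\sum_{k,l=1}^jN_{kl}\in[c,C]$. By invariance and decay, the mean of this quantity tends to the mean of $(N1)_0$ as $j\to\infty$. The bound on the mean of $s_0$ follows from (A2). ◁

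We record some consequences. Define
$$\mathcal F(g(v),G)=g'(v)F(v,0,G),\qquad \mathcal Q(\omega,v,\sigma)=\partial_\omega\mathsf e\,[\mathcal V]=N\big(\partial_\omega\Pi[\mathcal V]-\partial_\omega M[\mathcal V]\,\mathsf e\big).$$
The function $\mathcal F$ satisfies the first line of (3).

On $\mathcal A_\delta$, the entries of $M,\mathcal L,\Pi,W$ and their first derivatives are bounded Lipschitz functions of boundedly many neighbouring coordinates. Combine this with Lemma 1(b), the identity
$$N(\omega)-N(\tilde\omega)=N(\omega)\big(M(\tilde\omega)-M(\omega)\big)N(\tilde\omega),$$
and its analogue for $\mathcal L$. Let $\Delta$ denote the difference between two sets of arguments. For $\delta$-regular arguments with bounded stress, each $\mathsf f\in\{N1,\mathsf e,\mathcal V,\mathcal Q\}$ is bounded and satisfies
$$|\Delta\mathsf f_k|\le C\sum_le^{-c|k-l|}\big(|\Delta\omega_l|+|\Delta v_l|+|\Delta\sigma_l|\big).\tag{14}$$
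These maps are therefore Lipschitz for $\|\cdot\|_\infty$ and $\|\cdot\|$, and continuous for the product topology. In particular, for given $(v,\sigma)$, equation (9) has at most one solution in $\mathcal A_\delta$. The same identity gives
$$|\langle(\Delta N)\psi,\phi\rangle|\le C\|\Delta\omega\|\,\|\psi\|\,\|\phi\|_\infty .\tag{15}$$

**Lemma 2 (Uniform estimates).** *Assume (H1) and let $\delta\le\delta_0$. There exist $c,C,n_0$, depending only on $\delta$, $C_0$ and the controller, with the following property. If $n\ge n_0$ and the solution of (2) is $\delta$-regular on $[0,T]$, then on $[0,T]$*
$$\|\eta\|_\infty+\|\dot\omega\|_\infty+\|\sigma\|_\infty+\|G\|\le C,\qquad\int_I\big(\|\dot\sigma\|^2+\|DG\|^2\big)dt\le C,\tag{16}$$
*for every interval $I\subset[0,T]$ of length at most one. Moreover, with $\epsilon_n(t)=e^{-cn^2t}+1/n$,*
$$\|\dot\omega-\mathcal V(\omega,\xi,\sigma)\|_\infty\le C\epsilon_n,\qquad \dot z=\mathcal F(z,G)+R,\quad\|R\|_\infty\le C\epsilon_n .\tag{17}$$

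**Proof.** Let $\eta^*=\mathcal L^{-1}W$, and let $C_1$ bound $\|\eta^*\|_\infty$ on $\mathcal A_\delta$. Since $e=\mathsf e(\omega,\sigma)$ and $\dot s=D\xi$,
$$\|\dot\omega\|_\infty\le C(1+\|\sigma\|_\infty+\|\eta\|_\infty).$$
Let $[0,T']\subset[0,T]$ be the largest interval on which
$$\|\eta\|_\infty\le C_0+2C_1+1,\qquad\|\sigma\|_\infty+\|G\|\le\sqrt n .\tag{18}$$
By (1), (5) and (6), $\|\sigma(0)\|_\infty\le C$, so $T'>0$ for large $n$. We prove the estimates on $[0,T']$ with constants independent of $T'$. They improve (18) strictly for large $n$, which gives $T'=T$.

*Step 1: lateral motion.* On $[0,T']$ we have $|\theta_i|\le C/n$, $\|G\|_\infty\le n$ and $\|\dot\eta^*\|_\infty\le C\sqrt n$. From (2) and (3),
$$\dot\eta_i=n^2\frac{\xi_i}{\beta}S_i+O(n),\qquad \dot\xi_i=F(\xi_i,0,G_i)-\frac{\eta_i}{\beta}S_i+O(1/n).$$
Put $\zeta=\eta-\eta^*$, so that $S=-\mathcal L\zeta$. At an index where $|\zeta_i|$ is maximal, $\zeta_i(\mathcal L\zeta)_i\ge\Gamma\zeta_i^2$. Hence, almost everywhere,
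$$\frac d{dt}\|\zeta\|_\infty\le-cn^2\|\zeta\|_\infty+Cn.$$
It follows that $\|\zeta\|_\infty\le(C_0+C_1)e^{-cn^2t}+C/n$. This improves the first bound in (18) and gives $\|R\|_\infty\le C\epsilon_n$. Since $\|DR\|\le2n\|R\|_\infty$,
$$\int_I\|DR\|^2dt\le C .\tag{19}$$

*Step 2: energy.* Define
$$E(\omega)=\frac1n\sum_{i=1}^n\Big(U(Y_i)+\sum_{j>i}\Phi(d_{ij})\Big),\qquad H=\langle\mathcal T,1\rangle+E\ge0 .$$
Then $\dot E=-\langle\Pi,D\xi\rangle-\langle W,\eta\rangle$. By (4), (5), the bilinear form of (13), and $g'>0$,
$$\dot H\le-\langle D\xi,Me\rangle-\langle\mathcal L\eta,\eta\rangle\le-c\|e\|^2 .\tag{20}$$
Since $H(0)\le C$ and $\|\sigma\|\le C(1+\|e\|)$, we obtain $\int_I\|\sigma\|^2dt\le C$.

*Step 3: the stress.* Differentiating $Dz=N(\sigma+\Pi)$ gives the parabolic equation
$$N\dot\sigma+Q=D\big(\mathcal F(z,D^-\sigma)+R\big),\qquad Q=\dot N(\sigma+\Pi)+N\dot\Pi .\tag{21}$$
Both the operator norm of $\dot N$ and $\|\dot\Pi\|_\infty$ are at most $C(1+\|\sigma\|_\infty)$.

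Test (21) with $\sigma$. Using $\mathcal F(z,G)G\ge cG^2-C$ and $\|\sigma\|_\infty\le\|\sigma\|+\|G\|$, we get
$$\frac d{dt}\langle N\sigma,\sigma\rangle+c\|G\|^2\le C(1+\|\sigma\|+\|G\|)(1+\|\sigma\|^2).$$
By Young's inequality, $u=1+\langle N\sigma,\sigma\rangle$ satisfies
$$\dot u+c\|G\|^2\le Cu^2,\qquad \int_Iu\,dt\le C .$$
Every $t$ is preceded, within distance one, by a time at which $u\le C$. Apply Gronwall's inequality from that time, with the integrable coefficient $Cu$. This gives $\|\sigma\|\le C$, and then $\int_I\|G\|^2dt\le C$.

*Step 4: the accelerations.* Let $\Psi(z,G)=\int_0^G\mathcal F(z,s)\,ds$. Then
$$cG^2-C\le\Psi\le C(1+G^2),\qquad|\partial_z\Psi|\le C(1+G^2).$$
Testing (21) with $\dot\sigma$ gives
$$\frac d{dt}\langle\Psi,1\rangle+\langle N\dot\sigma,\dot\sigma\rangle=\langle DR-Q,\dot\sigma\rangle+\langle\partial_z\Psi,\dot z\rangle .$$
By Step 3, $\|Q\|\le C(1+\|G\|)$. The last term is at most $C(1+\|G\|_\infty)(1+\|G\|^2)$. By (3), (1) and (21),
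$$\|G\|_\infty\le C(1+\|\mathcal F\|_\infty)\le C(1+\|G\|+\|D\mathcal F\|),$$
$$\|D\mathcal F\|\le C(1+\|G\|+\|\dot\sigma\|)+\|DR\| .$$
Thus $u=C+\langle\Psi,1\rangle$, which is comparable to $1+\|G\|^2$, satisfies
$$\dot u+c\|\dot\sigma\|^2\le Cu^2+C\|DR\|^2 .$$
Using (19) and arguing as in Step 3, we get $\|G\|\le C$ and $\int_I\|\dot\sigma\|^2dt\le C$.

Consequently $\sigma$, $e$ and $\dot\omega$ are bounded in the supremum norm, which improves the second bound in (18). By (3),
$$c|DG|_k\le|D\mathcal F|_k+C(1+|G_k|)|e_k|,$$
and this completes (16).

Finally, $\dot s_k=e_k/g'(\xi')$ for some $\xi'$ between $\xi_k$ and $\xi_{k+1}$, and these speeds differ by $O(1/n)$. Together with $\dot Y=\eta^*+\zeta$, this gives the first part of (17). ◁

By (16) and (17), $\|\dot z\|_\infty\le C(1+\|DG\|)$. Hence $\omega$ and $\xi$ have a modulus of continuity in time, in the supremum norm, that is independent of $n$ and $T$. Also, a $\delta$-regular solution stays in a compact part of the state space, up to translation. With Lemma 1(a), this yields the following persistence property.

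**(P)** For $\delta'>\delta$ there is $t_*>0$ such that, for large $n$, a solution that is $\delta$-regular on $[0,t_0]$ and $\delta'$-regular at $t_0$ exists and is $\delta$-regular on $[0,t_0+t_*]$.

**Lemma 3 (Stability).** *(a) Let $(\omega,z,\sigma)$ and $(\tilde\omega,\tilde z,\tilde\sigma)$ be $n$-periodic and $\delta$-regular, with $\sigma,\tilde\sigma,\dot\omega$ bounded. Suppose that both triples satisfy*
$$\dot\omega=\mathcal V+R_1,\qquad\dot z=\mathcal F(z,D^-\sigma)+R_2,\qquad N\dot\sigma+\mathcal Q=D\mathcal F(z,D^-\sigma)+R_3,\tag{22}$$
*each with its own residuals, and that these obey*
$$\|R_1\|+\|R_2\|\le\chi(t),\qquad |\langle R_3,\phi\rangle|\le\chi(t)(\|\phi\|+\|D\phi\|)\quad\text{for all $n$-periodic }\phi.$$
*Put*
$$Z=\|\Delta\omega\|^2+\|\Delta z\|^2+\langle N(\omega)\Delta\sigma,\Delta\sigma\rangle,\qquad\Lambda=1+\|\dot{\tilde\sigma}\|+\|D\tilde\sigma\|_\infty .$$
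*Then $\dot Z\le C\Lambda^2Z+C\chi^2$.*

*(b) The model (7)–(9) has at most one regular solution on $[0,T]$.*

**Proof.** (a) By (3), $\Delta\mathcal F=\mathsf a\,D^-\Delta\sigma+\mathsf b\,\Delta z$, with $c\le\mathsf a\le C$ and $|\mathsf b|\le C\Lambda$. Subtracting the third equations in (22) gives
$$N(\omega)\Delta\dot\sigma+(\Delta N)\dot{\tilde\sigma}+\Delta\mathcal Q=D\Delta\mathcal F+\Delta R_3 .$$
Test with $\Delta\sigma$, and use (14), (15) and (1):
$$\frac d{dt}\langle N\Delta\sigma,\Delta\sigma\rangle+c\|D\Delta\sigma\|^2\le CZ+C\big(\Lambda\sqrt Z+\chi\big)\big(\|\Delta\sigma\|+\|D\Delta\sigma\|\big).$$
The first two equations in (22) give
$$\frac d{dt}\big(\|\Delta\omega\|^2+\|\Delta z\|^2\big)\le C\Lambda Z+C\sqrt Z\,\big(\|D\Delta\sigma\|+\chi\big).$$
Add the two inequalities and apply Young's inequality.

(b) Put $z=g(v)$ and $B=1/\nu$. Equation (8) reads $\partial_mz=\mathbb E\,\mathsf e_0(\Omega,\sigma)$. Differentiating in time gives
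$$\partial_tz=\mathcal F(z,\partial_m\sigma),\qquad B\,\partial_t\sigma+\mathbb E\,\mathcal Q_0=\partial_m\mathcal F(z,\partial_m\sigma).\tag{23}$$
Here $c\le B\le C$ and $|\partial_tB|\le C$.

For two regular solutions, put $\|\Delta\Omega\|^2=\int\|\Delta\Omega\|_\infty^2\,d\pi$. By (14),
$$\|\Delta B\|\le C\|\Delta\Omega\|,\qquad\|\Delta\mathbb E\mathcal Q_0\|\le C\big(\|\Delta\Omega\|+\|\Delta z\|+\|\Delta\sigma\|\big),$$
and $\partial_t\Delta\Omega$ obeys the second bound too. These replace (15) and (14) in part (a). The same computation, with $B$ in place of $N$ and integrals in place of sums, gives $\dot Z\le C\Lambda^2Z$. Now
$$\Lambda=1+\|\partial_t\tilde\sigma\|+\|\partial_m\tilde\sigma\|_\infty\in L^2(0,T).$$
Equation (8) at $t=0$ determines $\sigma(0)$, so $Z(0)=0$. Hence the speeds and stresses coincide. The patterns then coincide by uniqueness for (9). ◁

**Lemma 4 (Compactness).** *Assume (H1) and (H2). Suppose that, along a subsequence, the solutions of (2) are $\delta$-regular on $[0,T]$. Then (7)–(9) has a $\delta$-regular solution on $[0,T]$, and the conclusions of Theorem 1(a), (b) hold along that subsequence. Moreover $\|\sigma\|_\infty+\|\partial_m\sigma\|\le C$, with $C$ independent of $T$.*

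**Proof.** By Lemma 3(b), it suffices to prove convergence along a further subsequence.

Interpolate $\sigma^n$ and $z^n$ piecewise linearly in $m$. By Lemma 2, both are bounded in $L^\infty(0,T;H^1)\cap H^1(0,T;L^2)$, and hence equicontinuous. We may assume that they converge uniformly, to $\sigma$ and $z=g(v)$.

The derivative $\partial_m\sigma^n$ is the step function with values $G_i$. By the bound on $DG$, it differs from the difference quotient of $\sigma^n$ with step $h$ by at most $C(h+1/n)$ in $L^2((0,T)\times\mathbb T)$. Therefore $\partial_m\sigma^n\to\partial_m\sigma$ strongly in that space. The same bound gives $\sigma\in L^2(0,T;H^2)$. Passing to the limit in the second part of (17) yields (7).

Now suppose that $(i_n/n,\tau^{i_n}\omega^n(0))\to(m,\omega)$. Every point of $\Sigma$ arises in this way. The curves $\tau^{i_n}\omega^n(\cdot)$ are equi-Lipschitz with values in the compact set $\mathcal A_\delta$. The sequences $\tau^{i_n}\sigma^n$ and $\tau^{i_n}\xi^n$ converge boundedly and coordinatewise to the constants $\sigma(t,m)$ and $v(t,m)$. By (14) and (17), every limit curve solves (9).

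Uniqueness for (9) shows that the curves converge. Their limit defines $\Omega(t,m,\omega)$, and Theorem 1(b) holds. The same argument, applied to convergent sequences in $\Sigma$, shows that $\Omega$ is continuous.

Fix $t$, and regard $e_i(t)$ as a function on $\Sigma^n$. Along every convergent sequence of points of $\Sigma^n$, it tends to the continuous function $\mathsf e_0(\Omega,\sigma)$ on $\Sigma$. By compactness, it is uniformly close on $\Sigma^n$ to any continuous extension of that function. For smooth $\phi$, weak convergence of $\pi^n$ therefore gives
$$-\int_{\mathbb T}z\,\phi'\,dm=\lim_n\langle e(t),\phi(\cdot/n)\rangle=\int\phi(m)\,\mathsf e_0(\Omega,\sigma)\,d\pi .$$
This is (8).

The same argument for $s_i=n(x_{i+1}-x_i)$, together with $\dot x_i=\xi_i$, gives uniform convergence of the positions and the stated equations for $x$. Finally, $|\theta_i|\le C/n$ by (16), so $v_i-\xi_i=O(n^{-2})$. The bounds on $\sigma$ are inherited from (16). ◁

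**Proof of Theorem 1.** Let $T^*$ be the supremum of the times up to which a regular solution exists. Property (P) at $t_0=0$ and Lemma 4 give $T^*>0$. Uniqueness is Lemma 3(b).

Let $0<T\le T^*$ be finite, and suppose that the solution is $\delta''$-regular on $[0,T)$, with $\delta''\le\delta_0$. Fix $\delta<\delta'<\delta''$. Let $T_n$ be the supremum of the times up to which the solution of (2) is $\delta$-regular. We claim that
$$\liminf_nT_n>T .\tag{24}$$

Otherwise $T_n\to\bar T\le T$ along a subsequence, and $\bar T>0$ by (P). For $t_0<\bar T$, Lemma 4 gives convergence on $[0,t_0]$ to the macroscopic solution.

For large $n$, every shift of $\omega^n(t_0)$ is then as close to $\mathcal A_{\delta''}$ as Lemma 1(a) requires. Indeed, if indices $i_n$ violated this, the points $(i_n/n,\tau^{i_n}\omega^n(0))$ would have a limit point in $\Sigma$, contradicting the convergence of patterns. The speeds converge uniformly. Hence the microscopic state at $t_0$ is $\delta'$-regular, and (P) gives $T_n\ge t_0+t_*$. This is impossible for $t_0>\bar T-t_*$, which proves (24).

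For $T<T^*$, (24) and Lemma 4 prove (a) and (b). If $T=T^*<\infty$ were allowed, they would extend the solution beyond $T^*$. This proves (c). ◁

**Proof of Theorem 2.** We construct an approximate solution of (22).

Let $\hat\Omega(t,m)=\Omega(t,m,\omega^0(m))$. This pattern has period $J$, and $\pi_m$ is the uniform measure on the $J$ shifts of $\omega^0(m)$. Thus $\mathbb E$ is an average over any $J$ consecutive indices. Put
$$\Lambda_0=1+\|\partial_t\sigma\|+\|\partial_m^2\sigma\|\in L^2(0,T),$$
and note that $\|\partial_m\sigma\|_\infty\le\Lambda_0$. By (8), $v$ is Lipschitz in $m$. By (14) and Gronwall's inequality, so is $\hat\Omega$, in the supremum norm.

With $I_i=[i/n,(i+J)/n)$, define
$$\tilde\omega_i=\hat\Omega_i(t,i/n),\qquad\tilde z_i=g(v(t,i/n)),\qquad\tilde\sigma_i=\frac nJ\int_{I_i}\sigma(t,m)\,dm .$$
By Lemma 1(a), this state is $\delta$-regular for some $\delta>0$ and all large $n$. By (14), for $m\in I_i$ and $\mathsf f\in\{\mathcal V,\mathcal Q\}$,
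$$\mathsf f_i\big(\tilde\omega,g^{-1}(\tilde z),\tilde\sigma\big)=\mathsf f_i\big(\hat\Omega,v,\sigma\big)(t,m)+O(\Lambda_0/n).\tag{25}$$
The same holds for $N1$, with error $O(1/n)$. In particular $\|R_1\|\le C\Lambda_0/n$.

The number $(D^-\tilde\sigma)_i$ is a weighted average of $\partial_m\sigma$ over $[(i-1)/n,(i+J)/n]$. It differs from any value of $\partial_m\sigma$ on that interval by at most the integral of $|\partial_m^2\sigma|$ there. Hence $\|R_2\|\le C\Lambda_0/n$.

To estimate $R_3$, let $\phi$ be $n$-periodic with piecewise linear interpolant $\hat\phi$. Write $\approx$ for equality up to $C\Lambda_0(\|\phi\|+\|D\phi\|)/n$. The preceding observation gives
$$\langle D\mathcal F(\tilde z,D^-\tilde\sigma),\phi\rangle\approx-\int\mathcal F(z,\partial_m\sigma)\,\hat\phi'\,dm .$$
By exponential decay, $\|N\phi-(N1)\phi\|\le C\|D\phi\|/n$. Each $m$ belongs to $I_i$ for exactly $J$ consecutive indices $i$. Therefore, by symmetry of $N$ and (25),
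$$\langle N\dot{\tilde\sigma},\phi\rangle\approx\int\partial_t\sigma\;\frac1J\sum_{i:\,m\in I_i}(N1)_i\,\phi_i\;dm\approx\int B\,\partial_t\sigma\,\hat\phi\,dm,$$
$$\langle\mathcal Q,\phi\rangle=\int\frac1J\sum_{i:\,m\in I_i}\mathcal Q_i\,\phi_i\;dm\approx\int\mathbb E\mathcal Q_0\,\hat\phi\,dm .$$
By (23), $\langle R_3,\phi\rangle\approx0$. So the tilde triple satisfies (22) with $\chi=C\Lambda_0/n$.

By (17) and (21), the microscopic solution satisfies (22) with $\chi=C\epsilon_n$. In both cases $\int_0^T\chi^2dt\le Cn^{-2}$. Also $\Lambda\le C\Lambda_0$ and $\|\tilde\sigma-\sigma(t,\cdot/n)\|\le C/n$, so $Z(0)\le Cn^{-2}$. Lemma 3(a) and Gronwall's inequality give $Z\le Cn^{-2}$ on $[0,T]$. ◁

**Proof of Theorem 3.** Put $u=\omega-\bar\omega$ and $\varepsilon'=\varepsilon+1/n$. We may take $\varepsilon_1$ so small that all states with
$$\|u\|_\infty+\|\xi-v^*\|_\infty\le\varepsilon_1$$
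are $\delta$-regular for a fixed $\delta$. Consider an interval $[0,T]$ on which this inequality holds. Lemma 2 applies. The constants below are independent of $T$, $\varepsilon$ and $\varepsilon_1$.

The bound $\mathcal H\ge cI$ extends to periodic sequences by truncation. By Taylor's formula, for small $\varepsilon_1$,
$$c\|u\|^2\le E(\omega)-E(\bar\omega)+\bar P\langle s-\bar s,1\rangle\le C\|u\|^2 .$$
The mean spacing $\langle s,1\rangle$ is constant in time, and $H$ is non-increasing by (20). Hence $\|u\|+\|\xi-v^*\|\le C\varepsilon'$.

Since $G$ and $e$ have mean zero, (6) can be written as
$$\langle Me,e\rangle=-\langle G,z-g(v^*)\rangle+\langle\Pi-\bar P,e\rangle .$$
Therefore $\|e\|\le C\sqrt{\varepsilon'}$. As $\sigma+\bar P=Me-(\Pi-\bar P)$, inequalities (1) and (16) give
$$\|\sigma+\bar P\|_\infty+\|\xi-v^*\|_\infty\le C\varepsilon'^{1/4}.\tag{26}$$

Let $\mathcal B=\operatorname{diag}\big(g'(v^*)M(\bar\omega),\mathcal L(\bar\omega)\big)$. By (17) and (26),
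$$\|\dot u+\mathcal B^{-1}\mathcal Hu\|_\infty\le C\big(\varepsilon_1^2+\varepsilon'^{1/4}+e^{-cn^2t}\big).\tag{27}$$
The linear equation $\dot u=-\mathcal B^{-1}\mathcal Hu$ is exponentially stable on $\ell^2$, with Lyapunov function $u^\top\mathcal Bu$.

It is also exponentially stable on $\ell^\infty$. Indeed, the entries of $\mathcal B^{-1}\mathcal H$ decay exponentially away from the diagonal. Conjugation with the weights $e^{-\kappa|k-i|}$ thus changes this matrix by $O(\kappa)$ in the $\ell^2$ operator norm, uniformly in $i$. For a small fixed $\kappa$, solutions of the linear equation therefore satisfy
$$|u_i(t)|\le Ce^{-ct}\Big(\sum_ke^{-2\kappa|k-i|}|u_k(0)|^2\Big)^{1/2}\le Ce^{-ct}\|u(0)\|_\infty .$$

Duhamel's formula, (26) and (27) now give
$$\|u\|_\infty+\|\xi-v^*\|_\infty\le C\big(\varepsilon_1^2+\varepsilon'^{1/4}\big)\quad\text{on }[0,T].$$
Choose first $\varepsilon_1$, and then $\varepsilon'$, so that the right-hand side is at most $\varepsilon_1/2$. By continuity, the bound holds for all $t\ge0$. Lemma 4 then gives a regular solution on every interval $[0,T]$, so $T^*=\infty$. ◁

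**Proof of Theorem 4.** The derivative of $-\Phi'(d)/d$ is negative at $d=\bar s$. Hence $\hat P(\bar s,y)$ is strictly decreasing in $|y|$ for small $|y|$. For both controllers, $F(v^*,0,G)=G/q^*$ with a constant $q^*>0$.

(a) For $y^0=0$, the constant state solves the model. Suppose that $v\equiv v^*$ on $[0,T]$. Then (7) gives $\partial_m\sigma=0$, so $\sigma(0,\cdot)$ is constant by continuity. But $\sigma(0,m)=-\hat P(\bar s,y^0(m))$, so $|y^0|$ must be constant.

(b) At the single file, the quadratic form of $\mathcal H$ on a perturbation $(\phi,\psi)$ of $(s,Y)$ is
$$\sum_k\Big[\Phi''(\bar s)\phi_k^2-p\bar\rho\bar P(\psi_{k+1}-\psi_k)^2+U''(0)\psi_k^2\Big].$$
It is at least $\sum_k\big[\Phi''(\bar s)\phi_k^2+(U''(0)-4p\bar\rho\bar P)\psi_k^2\big]$.

(c) By (12) and the hypothesis, there exist $c_0,y_1,\kappa_1,\kappa_2>0$ such that, in the box
$$|s-\bar s|+|v-v^*|\le c_0,\qquad0\le y\le2y_1,$$
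the following hold:

- the state is $\delta''$-regular for a fixed $\delta''$, and $s>\lambda/2$;
- $\kappa_1y\le\partial_ty\le\kappa_2y$;
- $\hat P(\bar s,\cdot)$ is strictly decreasing.

Take $\varepsilon_*=y_1$. Let $\varepsilon$ be the supremum in the statement. We may assume $\varepsilon\le c_0$.

While $\max_my\le2y_1$, this maximum grows exponentially and the solution is $\delta''$-regular. By Theorem 1(c), it reaches $2y_1$ at a first time $t_2<T^*$, at some point $m_1$. Let $I=[t_1,t_2]$ be the interval during which $y(t,m_1)$ grows from $y_1$ to $2y_1$. Then
$$\frac{\log2}{\kappa_2}\le|I|\le\frac{\log2}{\kappa_1}.$$
Also $y(t,0)=0$ for all $t\le t_2$.

By (24) and Lemma 4, $\|\sigma\|_\infty+\|\partial_m\sigma\|\le C$ on $[0,t_2]$, with $C$ independent of $y^0$ and $t_2$. In particular $\partial_ts$ is bounded. By (3) and (7),
$$\partial_m\sigma=q^*\partial_tv+O(\varepsilon)(1+|\partial_m\sigma|).$$
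Integrating over $I\times[0,m_1]$ gives
$$\int_I\big(\sigma(t,m_1)-\sigma(t,0)\big)dt=O(\varepsilon).\tag{28}$$

At each fixed $m$, the first equation in (12) gives
$$\sigma=g'(v^*)\,K\big(\sqrt{\bar s^2+4py^2}\big)\,\partial_t(s-\bar s)-\hat P(\bar s,y)+O(\varepsilon).$$
The coefficient of $\partial_t(s-\bar s)$ is Lipschitz in time. After integration by parts, this term contributes $O(\varepsilon)$ to the integral over $I$. Substituting into (28), we find
$$\frac{\log2}{\kappa_2}\big(\hat P(\bar s,0)-\hat P(\bar s,y_1)\big)\le\int_I\big(\hat P(\bar s,0)-\hat P(\bar s,y(t,m_1))\big)dt\le C\varepsilon .$$
The left-hand side is positive and independent of $y^0$. This gives the required lower bound on $\varepsilon$. ◁

## 6. Conclusions

For periodic traffic in the dense regime, under the scaling of Section 2, the viscous NCC and PRCC have a rigorous macroscopic limit that includes lateral movement. The limit has the balance laws predicted in [1]. Its pressure and viscosity, however, depend on an evolving arrangement of the vehicles. They reduce to the formal expressions for an exact single file. In the setting of Theorem 4, that reduction is stable when $4p\rho P<U''(0)$ and unstable when the inequality is reversed. Designing a traffic fluid thus involves the lateral potential as well as the pairwise interactions.

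The results stop where the dense regime ends. Continuation through a loss of connectivity, inviscid controllers, lateral damping of order one, and convergence rates for disordered arrangements are not settled here.
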